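\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amssymb}
\usepackage{cite}
\newtheorem{thm}{Theorem}[subsection]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Subdividing the Players of a Linear Quadratic Game]{Subdividing the Players of a Linear Quadratic Game: Subjective Equilibrium as a Limit of Nash Equilibria}
\author{Claude}
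\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the linear-quadratic dynamic games for which Arslan and Y\"uksel constructed a subjective equilibrium under beliefs of exogenous uncertainty (SEBEU). The players at this equilibrium hold a false belief, and we ask whether players with correct beliefs can produce the same outcome. We subdivide each player into $n$ fragments whose independent shocks average to his own. This leaves the SEBEU unchanged. Assume that the shocks are independent, the observation noise is nondegenerate Gaussian, the linear equations for the equilibrium forecasts are uniquely solvable and, on the infinite horizon, the subsystems are stable. We prove that every sequence of Nash equilibria of the subdivided games obeying an $L^p$ bound of order $\sqrt n$, $p>2$, converges to the SEBEU of the original game. For Gaussian shocks shared evenly, we construct such equilibria for all large $n$, with environment variables converging at the rate $1/n$. A central limit theorem follows: in the associated mean-field game with private states and public noise of order $n^{-1/2}$, the fluctuations of $L^p$-bounded Nash equilibria converge to the SEBEU of a game with one player per type.
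\end{abstract}
\maketitle

\section{Introduction}

This paper concerns the discrete-time dynamic game of Arslan and Y\"uksel \cite{AYlq}. Each of finitely many players controls a linear system subject to private shocks and pays a quadratic cost. The players interact through environment variables, such as prices, which a further linear system produces from all states and decisions. A player sees his own state and the past environment variables. At a \textit{subjective equilibrium under beliefs of exogenous uncertainty (SEBEU)} \cite{AY}, each player knows the true distribution of the environment variables, but optimizes as if they were exogenous and independent of his shocks. In the SEBEU constructed in \cite{AYlq}, a player combines feedback from his own state with a public estimate of the states of all players.

The belief behind this equilibrium is wrong in two ways. A player's decisions move the environment variables, and his shocks help to predict them. With few players neither effect is small. We ask whether the outcome can nevertheless be explained without any mistaken belief: \textit{given a game, possibly with only one or two players, is there a population of fully rational players whose Nash equilibria reproduce its SEBEU?}

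The usual ways of enlarging a population do not do this. If each player is replaced by many independent copies, the private shocks average out. The limit is a mean-field equilibrium \cite{HMC,LL}, in which there is nothing left to learn about these shocks. If each player is replaced by many clones with the same shock, the shock survives, but every clone knows it and uses it in his forecasts. In general both limits differ from the SEBEU of the given game; see Section~\ref{se:ex}.

We use a third operation. Each player is \textit{subdivided} into $n$ fragments of weight $1/n$, whose shocks are independent and average exactly to the shock of the original player. The aggregate uncertainty is then that of the original game, while a typical fragment knows almost nothing about it. The SEBEU does not depend on $n$. The Nash equilibria do, and we show that they approach the SEBEU under the conditions listed below.

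There is a long line of work on price-taking as a limit of strategic behavior. Green \cite{Green} treats dynamic markets, and \cite{FLP,AS} show that noise leaves most players with little influence on a public outcome. In static models, Kyle \cite{Kyle} divides a fixed amount of private information among a growing number of traders, and Vives \cite{Vives} separates the effect of market power from that of private information. Subdivision, and the two estimates at the start of our main proof, are dynamic relatives of these ideas. For mean-field games, limits of closed-loop equilibria are identified in \cite{LLF}, and central limit theorems are proved in \cite{DLR,CP} by means of the master equation. These central limit theorems cover nonlinear models, but every player observes the states of all players. Under partial observations, \cite{SC,FC} construct approximate Nash equilibria from the mean-field limit.

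Exact Nash equilibria are hard to obtain in our setting, because players forecast each other's forecasts \cite{Townsend} and can manipulate them. Affine equilibria are known when observations are shared with one step of delay \cite{Basar}, when the common beliefs do not depend on the strategies \cite{Gupta}, and when the current average state is observed exactly \cite{AAM}, in each case under suitable solvability conditions. With signaling, \cite{VA,HA} reduce linear equilibria to forward-backward equations, and \cite{Bab} characterizes them, in continuous time, as fixed points in a space of impulse responses. We are not aware of an earlier central limit theorem for Nash equilibria of dynamic games with private states and a noisy endogenous public signal.

{\bf Contributions.}
We treat finite and discounted infinite horizons together. We assume independent shocks, unique solvability of the linear equations for the SEBEU forecasts and, on the infinite horizon, stable subsystems. The coupling need not be weak.
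Theorem~\ref{thm:conv} assumes in addition that the observation noise is nondegenerate Gaussian; the shocks and their subdivision are arbitrary. It shows that all pure-strategy Nash equilibria satisfying an $L^p$ bound of order $\sqrt n$, $p>2$, converge to the SEBEU, whether or not they are linear or symmetric.
Theorem~\ref{thm:exist} shows that, for Gaussian shocks shared evenly and large $n$, an exact affine Nash equilibrium exists whose environment variables are within $\mathcal{O}(1/n)$ of those of the SEBEU, uniformly in time. We do not prove existence for non-Gaussian shocks.
Corollary~\ref{cor:clt} rescales these results to an ordinary large population with public noise of order $n^{-1/2}$. There the mean-field equilibrium gives the law of large numbers for $L^p$-bounded Nash equilibria, and the SEBEU gives their central limit theorem. The mean-field strategies themselves give the wrong fluctuations in general.

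{\bf Notation.}
Intervals such as $[1,N]$ and $[0,T)$ consist of integers. A prime denotes transposition, $|x|_Q^2:=x'Qx$, $\|X\|_p:=E[|X|^p]^{1/p}$, and $\tilde X:=X-E[X]$. For processes $y,z$ we write $Y_t:=(y_0,\dots,y_t)$ and $Z_t:=(z_0,\dots,z_t)$; these are empty for $t=-1$. Linear maps on sequences are block matrices $X=(X_{ts})$. Such a matrix is \textit{decaying} if $|X_{ts}|\le c\rho^{|t-s|}$. Here and below $c<\infty$ and $\rho\in(0,1)$ may change from line to line, but depend neither on time indices nor on $n$. We write $[X]_{\ge}$ and $[X]_{>}$ for the lower and the strictly lower triangular part of $X$. With $\beta$ the discount factor of the player under discussion, $\langle f,g\rangle:=\sum_t\beta^tf_t'g_t$. The adjoint of a lower triangular $X$ for this product is $(X^\dagger)_{ts}=\beta^{s-t}X_{st}'$.

\section{Subjective equilibrium and subdivision of players}
\subsection{Model and definitions}

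The game $\cG$ of \cite{AYlq} has decision makers DM$^i$, $i\in[1,N]$, and a horizon $T\in\mathbb{N}\cup\{\infty\}$. For $t\in[0,T)$,
\begin{align}
x_{t+1}^i&=A_t^ix_t^i+B_t^iu_t^i+C_t^iy_t+w_t^i,\label{eq:x}\\
x_{t+1}^0&=A_t^0x_t^0+\sum_{i\in[1,N]}(B_t^{1,i}u_t^i+B_t^{2,i}x_t^i)+w_t^0,\label{eq:x0}\\
y_t&=D_tx_t^0+\sum_{i\in[1,N]}(E_t^{1,i}u_t^i+E_t^{2,i}x_t^i)+\xi_t.\label{eq:y}
\end{align}
All variables are finite-dimensional, and the $y_t$ are the environment variables. The cost of DM$^i$ is
\begin{equation}\label{eq:cost}
E\Big[\sum_{t\in[0,T)}(\beta^i)^t\big(|x_t^i|_{Q_t^i}^2+|u_t^i|_{R_t^i}^2+2y_t'(K_t^iu_t^i+L_t^ix_t^i)\big)+(\beta^i)^T|x_T^i|_{Q_T^i}^2\Big],
\end{equation}
where $Q_t^i,R_t^i\succ0$ and $\beta^i\in(0,1]$. If $T=\infty$, then $\beta^i<1$, there is no terminal cost, the matrices do not depend on $t$, and $(A^i,B^i)$ is stabilizable.

We call $\omega_0^i:=x_0^i$ and $\omega_{t+1}^i:=w_t^i$ the \textit{shocks}, $i\in[0,N]$. A (pure) strategy of DM$^i$ gives $u_t^i$ as a measurable function of his states up to time $t$, his past decisions, and $Y_{t-1}$. By \eqref{eq:x}, it is equivalent to give $u_t^i$ as a measurable function of $(\omega_0^i,\dots,\omega_t^i,Y_{t-1})$, and we always use this form. The $\sigma$-field generated by these variables is $\cF_t^i$.

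Let $F_t^i$ be the optimal gain of DM$^i$ when $y\equiv0$. Omitting $i$,
\begin{gather*}
S_t=R_t+\beta B_t'M_{t+1}B_t,\qquad F_t=-\beta S_t^{-1}B_t'M_{t+1}A_t,\\
M_t=Q_t+F_t'R_tF_t+\beta(A_t+B_tF_t)'M_{t+1}(A_t+B_tF_t),
\end{gather*}
with $M_T=Q_T$ if $T<\infty$, and with the constant solution $M\succeq0$ if $T=\infty$.

\begin{assum}\label{as:1}
The vectors $\omega_t^i$, $i\in[0,N]$, and $\xi_t$ are mutually independent, with second moments bounded uniformly in $t$. If $T=\infty$, the matrices $A^0$ and $A^i+B^iF^i$, $i\in[1,N]$, are stable.
\end{assum}

We let $\mu$ be the supremum of all $|E[\omega_t^i]|$ and $|E[\xi_t]|$. A joint strategy is \textit{admissible} for DM$^i$ if $E\sum_t(\beta^i)^t(|x_t^i|^2+|u_t^i|^2+|y_t|^2)<\infty$, so that \eqref{eq:cost} converges absolutely. Optimality always refers to admissible alternatives.

\begin{defn}
A joint strategy that is admissible for all DMs is a \textit{Nash equilibrium} if no DM can lower his cost by changing his own strategy. It is an \textit{SEBEU} \cite{AY,AYlq} if the strategy of each DM$^i$ is optimal for the problem \eqref{eq:x}, \eqref{eq:cost} in which $y$ is an exogenous process, independent of $\omega^i$, with the distribution that the joint strategy generates through \eqref{eq:x}--\eqref{eq:y}.
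\end{defn}

\begin{defn}\label{def:sub}
An \textit{$n$-fold subdivision} of $\cG$ is a game with $nN$ players $k=(i,j)$, $i\in[1,N]$, $j\in[1,n]$, called \textit{fragments}, such that the following hold.
\begin{itemize}
\item[(i)] Fragment $k=(i,j)$ has the dynamics, cost and information of DM$^i$, written for its own state $x^k$, decision $u^k$ and shocks $\omega^k$.
\item[(ii)] The environment variables obey \eqref{eq:x0}--\eqref{eq:y} with $x^i$ and $u^i$ replaced by $\frac1n\sum_jx^{(i,j)}$ and $\frac1n\sum_ju^{(i,j)}$.
\item[(iii)] The vectors $\omega_t^k,\omega_t^0,\xi_t$ are square integrable and mutually independent, and
\[
E[\omega_t^{(i,j)}]=E[\omega_t^i],\qquad \frac1n\sum_{j\in[1,n]}\omega_t^{(i,j)}=\omega_t^i.
\]
\end{itemize}
\end{defn}

A subdivision is again a game of the form \eqref{eq:x}--\eqref{eq:cost}. Whenever $k$ and $i$ appear together, $i$ is the first component of $k$. By (iii),
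\begin{equation}\label{eq:size}
\frac1n\sum_j\|\tilde\omega_t^{(i,j)}\|_2^2=n\|\tilde\omega_t^i\|_2^2,
\end{equation}
so the natural size of a fragment's variables is $\sqrt n$.

Subdivisions always exist, since one fragment may carry the whole centered shock $n\tilde\omega_t^i$. Gaussian shocks can also be shared evenly. On an enlarged probability space, take independent centered Gaussian vectors $\chi_t^{(i,j)}$ with covariance $n\,\cov[\omega_t^i]$, and put
$\omega_t^{(i,j)}:=\omega_t^i+\chi_t^{(i,j)}-\frac1n\sum_l\chi_t^{(i,l)}$.
These vectors are independent, with covariance $n\,\cov[\omega_t^i]$. We call this the \textit{even} subdivision.

\section{Equilibria of subdivided games}

In this section, we first show that subdivision preserves the SEBEU, and then turn to Nash equilibria.

\subsection{Subjective equilibrium}

Completing squares brings $\cG$ and all its subdivisions to one reduced form; see Appendix~\ref{ap:red}. There are deterministic sequences $\hat y,\hat v^i,\hat q^i$, linear in the means of the shocks and of $\xi$ and bounded by $c\mu$, with the following property. Take
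\[
v_t^k:=(S_t^i)^{1/2}(u_t^k-F_t^ix_t^k)-\hat v_t^i
\]
as the decision variable of fragment $k$, and measure $y$ from $\hat y$. Then
\begin{equation}\label{eq:red1}
y=\cZ y+\frac1n\sum_k\cE^iv^k+z,\qquad z:=\sum_{i\in[0,N]}\cA^i\tilde\omega^i+\tilde\xi,
\end{equation}
and the cost of fragment $k$ is, up to an additive constant,
\begin{equation}\label{eq:red2}
E\big[\langle v^k,v^k\rangle+2\langle y,\cP^iv^k+q^k\rangle+\langle y,\cQ^iy\rangle\big],\qquad q^k:=\cB^i\tilde\omega^k+\hat q^i.
\end{equation}
The matrices $\cZ,\cE^i,\cA^i,\cB^i,\cP^i,\cQ^i$ are lower triangular and decaying, and $\cZ$ has zero diagonal. They depend only on the coefficients in \eqref{eq:x}--\eqref{eq:cost}. The case $n=1$ is $\cG$ itself. In formulas derived from \eqref{eq:red1}--\eqref{eq:red2}, $y$ is always measured from $\hat y$. The main results are stated in the original variables.

Suppose a fragment regards $y$ as exogenous and independent of its shocks. The part of \eqref{eq:red2} under its control is $E[\langle v^k,v^k\rangle+2\langle\cP^{i\dagger}y,v^k\rangle]$. Its optimal decision is therefore
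\begin{equation}\label{eq:br}
v^k=-\pi(\cP^{i\dagger}y),\qquad\text{where }\ \pi(f)_t:=E[f_t|Y_{t-1}].
\end{equation}
Substituting into \eqref{eq:red1}, we obtain an SEBEU from any solution, with bounded second moments, of
\begin{equation}\label{eq:eq}
y-\cZ y+\sum_{i\in[1,N]}\cE^i\pi(\cP^{i\dagger}y)=z.
\end{equation}
Let $\Pi_r$ set the coordinates $t<r$ of a sequence to zero. The forecasts made at time $r$ are governed by
\[
\cL_r:=I-\cZ+\sum_{i\in[1,N]}\cE^i\Pi_r\cP^{i\dagger}.
\]

\begin{assum}\label{as:2}
For each $r\in[0,T)$, $\cL_r$ is invertible on the space of bounded sequences that vanish before time $r$.
\end{assum}

For $T<\infty$, this is the unique solvability assumption of \cite[Section~3.1]{AYlq}. For $T=\infty$, every $\cL_r$ is a shift of $\cL_0$. The assumption then asks for a unique bounded solution of the forecast equations of \cite[Section~3.2]{AYlq} with an arbitrary bounded forcing term. In both cases the norms of the $\cL_r^{-1}$ are bounded.

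Assumption~\ref{as:2} holds under weak coupling, but it is not a smallness condition. For instance, let $T<\infty$, let the discount factors agree, and consider a market in which $C_t^i=0$, $D_t=0$, $K_t^i=E_t^{1,i}$ and $L_t^i=E_t^{2,i}$. Then $\cZ=0$ and $\cP^i=\cE^i$, so $\langle f,\cL_rf\rangle\ge\langle f,f\rangle$ at any strength of coupling.

We need to solve \eqref{eq:eq} for a general right-hand side. Expanding in forecast revisions, as is customary for rational expectations models \cite{BGS}, gives the following lemma, proved in Appendix~\ref{ap:sol}.

\begin{lem}\label{lem:sol}
Under Assumptions~\ref{as:1} and \ref{as:2}, there are deterministic matrices $\kappa_{ts}^r$ with $|\kappa_{ts}^r|\le c\rho^{|t-s|}$ such that the following holds. For any process $z$ with $\sup_t\|z_t\|_2<\infty$, equation \eqref{eq:eq} has exactly one solution with $\sup_t\|y_t\|_2<\infty$. It generates the same filtration as $z$, and
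\begin{equation}\label{eq:sol}
y_t=\sum_{r\in[-1,t]}\ \sum_{s\in[0,T)}\kappa_{ts}^r\,\Delta_rz_s,
\end{equation}
where $\Delta_{-1}:=E[\,\cdot\,]$ and $\Delta_r:=E[\,\cdot\,|Z_r]-E[\,\cdot\,|Z_{r-1}]$ for $r\ge0$.
\end{lem}

With $z$ as in \eqref{eq:red1}, this solution and \eqref{eq:br} give the equilibrium of \cite{AYlq}, which we call \textit{the} SEBEU of $\cG$. In the original variables, we denote its environment variables by $y^*$ and write its strategies as
\[
u_t^i=F_t^ix_t^i+\varphi_t^i(Y_{t-1}).
\]
Note that $E[y^*]=\hat y$. Neither \eqref{eq:br} nor \eqref{eq:eq} depends on the subdivision, which proves the following.

\begin{prop}\label{prop:inv}
Under Assumptions~\ref{as:1} and \ref{as:2}, the strategies $u_t^k=F_t^ix_t^k+\varphi_t^i(Y_{t-1})$ form an SEBEU of every subdivision of $\cG$, and they generate the environment variables $y^*$ almost surely.
\end{prop}

\subsection{Case of general shocks}

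We now let the fragments understand the system fully. The moment bound below allows $y^n$ to be as large as a single fragment's state, and does not even presuppose that $y^n$ is tight.

\begin{thm}\label{thm:conv}
Let Assumptions~\ref{as:1} and \ref{as:2} hold, and let the $\xi_t$ be Gaussian with $\cov[\xi_t]\succeq\sigma^2I$ for some $\sigma>0$. For $n$ in an infinite subset of $\mathbb{N}$, consider an $n$-fold subdivision of $\cG$ and a Nash equilibrium of it with environment variables $y^n$. Suppose that, for some $p>2$ and $c_0<\infty$,
\begin{equation}\label{eq:mom}
\|y_t^n\|_p+\|u_t^k-F_t^ix_t^k\|_p\le c_0\sqrt n\qquad\text{for all }n,k,t.
\end{equation}
Then, for every $t\in[0,T)$, as $n\to\infty$,
\[
E|y_t^n-y_t^*|\to0\qquad\text{and}\qquad\frac1n\sum_kE\big|u_t^k-F_t^ix_t^k-\varphi_t^i(Y_{t-1}^*)\big|\to0.
\]
\end{thm}

\begin{proof}
For use in subsection~\ref{ss:clt}, we prove slightly more. We allow the game being subdivided to depend on $n$, provided that:
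\begin{itemize}
\item it has the same coefficients, shock covariances and $\tilde\xi$ as $\cG$;
\item its means are bounded by $c\sqrt n$;
\item its centered shocks converge in $L^2$ to those of $\cG$, and the shocks of the subdivision and of $\cG$ are jointly independent of $\xi$.
\end{itemize}
The conclusion then refers to the reduced variables of each game.

Let $n\ge2$ and drop the index $n$ from $y$. By \eqref{eq:mom} and \eqref{eq:size},
\begin{equation}\label{eq:apriori}
\|y_t\|_p+\|v_t^k\|_p\le c\sqrt n,\qquad\frac1n\sum_k\|q_t^k\|_2\le c\sqrt n.
\end{equation}
Fix $p_1\in(2,p)$, define $p_2>1$ by $1/p_2=1/p_1+1/2$, and set
\[
m_t:=\|y_t\|_{p_1}+\frac1n\sum_k\|v_t^k\|_{p_1},\qquad\alpha_n:=\sqrt{(\log n)/n}.
\]
We split the departure from \eqref{eq:br} according to the two errors in the subjective belief:
\begin{equation}\label{eq:split}
v^k+\pi(\cP^{i\dagger}y)=e^k-d^k,
\end{equation}
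where
\[
e_t^k:=v_t^k+E[(\cP^{i\dagger}y)_t|\cF_t^k],\qquad
d_t^k:=E[(\cP^{i\dagger}y)_t|\cF_t^k]-E[(\cP^{i\dagger}y)_t|Y_{t-1}].
\]

\textit{Step 1: influence.} We claim that
\begin{equation}\label{eq:e}
\frac1n\sum_k\|e_t^k\|_1\le\frac c{\sqrt n}\sum_{s\ge t}\rho^{s-t}m_s.
\end{equation}
The strategies are merely measurable, so we use a change of measure, in the spirit of \cite{Wit}. Let $\omega$ denote all shocks, including $\omega^0$. Fix $k$, $t$, $\lambda\in(0,1]$, and a function $\delta$ of $(\omega_0^k,\dots,\omega_t^k,Y_{t-1})$ with $|\delta|\le1$. Let fragment $k$ add $\lambda\delta$ to $v_t^k$, and keep the functions of its shocks and of $y$ that define $v_s^k$ for $s\ne t$.

By \eqref{eq:red1}, the resulting $y$ is the equilibrium one computed with $\xi_s+h_s$ in place of $\xi_s$, where $h_s:=(\lambda/n)\cE_{st}^i\delta$ for $s\ge t$. The law of $(\omega,y)$ under the deviation therefore has the density
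\[
\Lambda=\exp\sum_{s\ge t}\Big(h_s'\cov[\xi_s]^{-1}\tilde\xi_s-\tfrac12h_s'\cov[\xi_s]^{-1}h_s\Big)
\]
with respect to its equilibrium law. Given $(\omega,Y_{t-1})$, $\log\Lambda$ is Gaussian with a variance $\tau^2\le c(\lambda/n)^2$ and mean $-\tau^2/2$. Hence $E[\Lambda|\omega,Y_{t-1}]=1$, and $\|\Lambda-1\|_l\le c_l\lambda/n$ for every $l<\infty$. By \eqref{eq:apriori} and H\"older's inequality, the deviation is admissible.

Let
\[
f_s^k:=|v_s^k|^2+y_s'\big(2\cP^iv^k+2q^k+\cQ^iy\big)_s
\]
be the equilibrium stage cost in \eqref{eq:red2}, regarded as a function of $(\omega,Y_s)$. For $s<t$ we have $E[(\Lambda-1)f_s^k]=0$. Since the deviation is not profitable,
\[
0\le\sum_{s\ge t}(\beta^i)^{s-t}E[(\Lambda-1)f_s^k]+E\big[\Lambda\big(2\lambda\delta'(v^k+\cP^{i\dagger}y)_t+\lambda^2|\delta|^2\big)\big].
\]
Divide by $\lambda$, let $\lambda\to0$, and take $\delta=-e_t^k/|e_t^k|$, with $\delta=0$ where $e_t^k=0$. This gives
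\[
\|e_t^k\|_1\le\frac cn\sum_{s\ge t}(\beta^i)^{s-t}\|f_s^k\|_{p_2}.
\]
By H\"older's inequality and \eqref{eq:apriori},
\[
\|f_s^k\|_{p_2}\le c\sqrt n\,\|v_s^k\|_{p_1}+\|y_s\|_{p_1}\big(c\sqrt n+2\|q_s^k\|_2\big).
\]
Summing over $k$ proves \eqref{eq:e}.

\textit{Step 2: private information.} We claim that
\begin{equation}\label{eq:d}
\frac1n\sum_k\|d_t^k\|_1\le c\,\alpha_n\sum_{s\ge t}\rho^{s-t}\sqrt{s+1}\,m_s.
\end{equation}
Write $\mathsf I$ for mutual information and $\mathsf h$ for differential entropy. Each $y_r$ is $\tilde\xi_r$ plus a function of $(\omega,Y_{r-1})$, and $E|y_r|^2\le cn$. Since the $\omega^k$ are independent,
\begin{equation}\label{eq:info}
\sum_k\mathsf I(\omega^k;Y_s)\le\mathsf I(\omega;Y_s)\le\sum_{r\le s}\big(\mathsf h(y_r)-\mathsf h(\xi_r)\big)\le c(s+1)\log n.
\end{equation}
For probability densities $\nu_1,\nu_2$, write $\nu_1-\nu_2=(\sqrt{\nu_1}-\sqrt{\nu_2})(\sqrt{\nu_1}+\sqrt{\nu_2})$. The integral of $(\sqrt{\nu_1}-\sqrt{\nu_2})^2$ is at most the relative entropy $\mathrm{KL}(\nu_1\|\nu_2)$. The Cauchy--Schwarz inequality thus gives
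\[
\Big|\int x\,(\nu_1-\nu_2)\Big|^2\le2\,\mathrm{KL}(\nu_1\|\nu_2)\int|x|^2(\nu_1+\nu_2).
\]
Apply this to the conditional laws of $y_s$, $s\ge t$, given $\cF_t^k$ and given $Y_{t-1}$. Their expected relative entropy is $\mathsf I(\omega_0^k,\dots,\omega_t^k;y_s|Y_{t-1})\le\mathsf I(\omega^k;Y_s)$. Hence
\[
\big\|E[y_s|\cF_t^k]-E[y_s|Y_{t-1}]\big\|_1\le2\|y_s\|_2\,\mathsf I(\omega^k;Y_s)^{1/2}.
\]
Now \eqref{eq:d} follows from \eqref{eq:info}, the Cauchy--Schwarz inequality in $k$, and the decay of $\cP^{i\dagger}$.

\textit{Step 3: the errors vanish.} By \eqref{eq:red1} and \eqref{eq:split}, $y$ solves \eqref{eq:eq} with the right-hand side
\[
z^n:=z+g,\qquad g:=\frac1n\sum_k\cE^i(e^k-d^k),
\]
whose second moments are bounded in $t$ for each $n$. Put
\[
\varrho_t:=\|g_t\|_1+\frac1n\sum_k\big(\|e_t^k\|_1+\|d_t^k\|_1\big).
\]
Steps 1 and 2, and formula \eqref{eq:sol}, give
\begin{equation}\label{eq:boot}
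\varrho_t\le c\,\alpha_n\sum_s\rho^{|t-s|}\sqrt{s+1}\,m_s,\qquad
\|y_t\|_1\le c(t+1)\sum_s\rho^{|t-s|}(1+\varrho_s).
\end{equation}
We use these bounds twice. The a priori estimate $m_s\le c\sqrt n$ only yields $\varrho_t\le c\sqrt{(t+1)\log n}$. By \eqref{eq:boot} and \eqref{eq:split}, however, this implies
\[
\|y_t\|_1+\frac1n\sum_k\|v_t^k\|_1\le c(t+1)^{3/2}\sqrt{\log n}.
\]
Define $\theta\in(0,1)$ by $1/p_1=\theta+(1-\theta)/p$, so that $\|\cdot\|_{p_1}\le\|\cdot\|_1^\theta\|\cdot\|_p^{1-\theta}$. Together with \eqref{eq:apriori} and Jensen's inequality in $k$, the last display gives $m_t\le c(t+1)^{3/2}\alpha_n^\theta\sqrt n$. Returning to \eqref{eq:boot},
\begin{equation}\label{eq:small}
\varrho_t\le c(t+1)^2\alpha_n^\theta\sqrt{\log n},
\end{equation}
and $\alpha_n^\theta\sqrt{\log n}\to0$.

\textit{Step 4: the forecasts converge.} From now on $z$ denotes the process in \eqref{eq:red1} for the fixed game $\cG$. By \eqref{eq:small}, $z_s^n\to z_s$ in $L^1$ and $\|z_s^n\|_1\le c(s+1)^2$. Moreover, $z_s-\tilde\xi_s$ is a function of the shocks, and by \eqref{eq:split}, $z_s^n-\tilde\xi_s$ is a function of the shocks and of $\xi_0,\dots,\xi_{s-1}$. Lemma~\ref{lem:stab} in the Appendix therefore gives
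\[
E[z_s^n|Z_r^n]\to E[z_s|Z_r]\quad\text{in }L^1,\qquad\text{for all }r,s.
\]
Each term of \eqref{eq:sol} thus converges in $L^1$, and dominated convergence in $s$ proves the first assertion. For $l\ge t$, the forecast $E[y_l|Y_{t-1}]$ is given by the terms $r\le t-1$ of the expansion \eqref{eq:sol} of $y_l$. So $\pi(\cP^{i\dagger}y)_t$ converges in the same way to its value at the SEBEU. The second assertion now follows from \eqref{eq:split} and \eqref{eq:small}.
\end{proof}

\subsection{Gaussian case}

We next construct equilibria to which Theorem~\ref{thm:conv} applies. Let $\Omega:=(E[z_tz_s'])_{t,s}$ be the covariance matrix of the process $z$ in \eqref{eq:red1}. We shall assume $\Omega\succeq\sigma^2I$. This holds whenever $\cov[\xi_t]\succeq\sigma^2I$ for all $t$.

\begin{thm}\label{thm:exist}
Let Assumptions~\ref{as:1} and \ref{as:2} hold, let all shocks and all $\xi_t$ be Gaussian, and let $\Omega\succeq\sigma^2I$ for some $\sigma>0$. There are $n_0$ and $c$, not depending on the means, such that for $n\ge n_0$ the even $n$-fold subdivision has a Nash equilibrium in affine strategies with
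\begin{gather*}
\sup_t\|y_t^n-y_t^*\|_2\le\frac{c(1+\mu)}n,\\
\sup_{k,t}\big\|u_t^k-F_t^ix_t^k-\varphi_t^i(Y_{t-1}^*)\big\|_2\le c\Big(\frac1{\sqrt n}+\frac\mu n\Big).
\end{gather*}
These equilibria satisfy \eqref{eq:mom} for every $p<\infty$.
\end{thm}

\begin{proof}
Put $\eps:=1/n$. We work in the space $\W$ of block matrices with
\[
\|X\|_\W:=\sum_{d\in\mathbb{Z}}\ \sup_{t-s=d}|X_{ts}|<\infty.
\]
This norm is complete and submultiplicative. It is not increased by transposition or by $[\cdot]_\ge$ and $[\cdot]_>$, nor by $X\mapsto X^\dagger$ on lower triangular matrices. A lower triangular $X$ has operator norm at most $\|X\|_\W$ for each product $\langle\cdot,\cdot\rangle$.

\textit{Step 1: candidate strategies.} The unknowns are strictly lower triangular matrices $\Phi-I$ and $\Psi^i$ in $\W$, lower triangular matrices $\Theta^i$ in $\W$, and bounded sequences $a,b^i$. We require
\begin{align}
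(I-\cZ)\Phi-\sum_i\cE^i\Psi^i-I&=0,\label{eq:s1}\\
(I-\cZ)a-\sum_i\cE^ib^i&=0,\label{eq:m1}
\end{align}
where sums over $i$ in this proof run over $[1,N]$. As $\Phi$ is lower triangular with identity diagonal, it can be inverted recursively, and
\begin{equation}\label{eq:ansatz}
v^k=b^i+\Psi^i\Phi^{-1}(y-a)+\eps\Theta^i\tilde\omega^k
\end{equation}
is an affine strategy. Under these strategies, \eqref{eq:red1}, \eqref{eq:s1} and \eqref{eq:m1} give
\begin{equation}\label{eq:path}
y=a+\Phi z^\eps,\qquad v^k=b^i+\Psi^iz^\eps+\eps\Theta^i\tilde\omega^k,\qquad z^\eps:=z+\eps\sum_i\cE^i\Theta^i\tilde\omega^i.
\end{equation}
Let $\Sigma^i$ be the block diagonal covariance matrix of $\omega^i$, and let $\cA_\eps^i:=\cA^i+\eps\cE^i\Theta^i$. In the even subdivision,
\begin{equation}\label{eq:covs}
\begin{gathered}
\eps\,\cov[\omega^k]=\Sigma^i,\qquad\cov[z^\eps,\omega^k]=\cA_\eps^i\Sigma^i,\\
\Omega_\eps:=\cov[z^\eps]=\Omega+\sum_i\big(\cA_\eps^i\Sigma^i(\cA_\eps^i)'-\cA^i\Sigma^i(\cA^i)'\big).
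\end{gathered}
\end{equation}

\textit{Step 2: sufficient conditions for equilibrium.} Suppose that the matrix unknowns stay in a fixed bounded subset of $\W$. Let fragment $k$ use any admissible strategy, and let $\delta$ be the difference between its decisions and the right-hand side of \eqref{eq:ansatz} along the resulting path. By \eqref{eq:red1}, $\Phi^{-1}(y-a)$ becomes $z^\eps+\eps\cE^i\delta$. So $y$ changes by $\eps U\delta$ and $v^k$ changes by $V\delta$, where
\[
U:=\Phi\cE^i,\qquad V:=I+\eps\Psi^i\cE^i.
\]
By induction on $t$, $\delta_t$ is measurable for the $\sigma$-field $\cF_t^k$ of the undisturbed path \eqref{eq:path}. For small $\eps$, $V$ is invertible in $\W$, and admissibility gives $E\langle\delta,\delta\rangle<\infty$. The cost \eqref{eq:red2} changes by
\[
2E\langle\delta,\gamma\rangle+E\big[\langle V\delta,V\delta\rangle+2\eps\langle U\delta,\cP^iV\delta\rangle+\eps^2\langle U\delta,\cQ^iU\delta\rangle\big],
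\]
where, with $\bar\cQ^i:=(\cQ^i+\cQ^{i\dagger})/2$,
\[
\gamma:=V^\dagger(v^k+\cP^{i\dagger}y)+\eps U^\dagger(\cP^iv^k+q^k+\bar\cQ^iy).
\]
The quadratic part is at least $(1-c\eps)E\langle\delta,\delta\rangle$. For small $\eps$ it therefore suffices to have $E[\gamma_t|\cF_t^k]=0$ for all $t$.

By \eqref{eq:path}, $\gamma=E[\gamma]+G^iz^\eps+\eps H^i\tilde\omega^k$, with
\begin{align*}
G^i&:=V^\dagger(\Psi^i+\cP^{i\dagger}\Phi)+\eps U^\dagger(\cP^i\Psi^i+\bar\cQ^i\Phi),\\
H^i&:=V^\dagger\Theta^i+U^\dagger(\eps\cP^i\Theta^i+\cB^i).
\end{align*}
All variables are jointly Gaussian, and $\cF_t^k$ is generated by $z_s^\eps$, $s<t$, and $\omega_s^k$, $s\le t$. We thus need $\gamma_t$ to be uncorrelated with these variables and to have mean zero. By \eqref{eq:covs}, this is ensured by
\begin{align}
\big[G^i\Omega_\eps+\eps H^i\Sigma^i(\cA_\eps^i)'\big]_>&=0,\label{eq:s2}\\
\big[G^i\cA_\eps^i+H^i\big]_\ge&=0,\label{eq:s3}\\
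V^\dagger(b^i+\cP^{i\dagger}a)+\eps U^\dagger(\cP^ib^i+\bar\cQ^ia+\hat q^i)&=0.\label{eq:m2}
\end{align}

\textit{Step 3: the equations at $\eps=0$.} The left-hand sides of \eqref{eq:s1}, \eqref{eq:s2} and \eqref{eq:s3} are continuous polynomials in $\eps$ and the matrix unknowns. At $\eps=0$ they are affine in the unknowns. Writing $X=\Phi-I$, their linear parts are
\begin{gather*}
(I-\cZ)X-\sum_i\cE^i\Psi^i,\qquad\big[(\Psi^i+\cP^{i\dagger}X)\Omega\big]_>,\\
\Theta^i+\big[(\Psi^i+\cP^{i\dagger}X)\cA^i+(X\cE^i)^\dagger\cB^i\big]_\ge.
\end{gather*}
We show that this linear map has a bounded inverse. The last component determines $\Theta^i$. It remains to solve
\begin{equation}\label{eq:lin}
(I-\cZ)X-\sum_i\cE^i\Psi^i=J^0,\qquad\big[(\Psi^i+\cP^{i\dagger}X)\Omega\big]_>=J^i
\end{equation}
for given strictly lower triangular $J^0,\dots,J^N\in\W$.

The matrix $\Omega$ is decaying. By Lemma~\ref{lem:decay}(ii), $\Omega=\Gamma\Gamma'$ with $\Gamma$ and $\Gamma^{-1}$ lower triangular and in $\W$. The second equation in \eqref{eq:lin} says that $(\Psi^i+\cP^{i\dagger}X)\Gamma\Gamma'-J^i$ is upper triangular. Right multiplication by $\Gamma'$ or its inverse preserves this property, so the equation is equivalent to
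\begin{equation}\label{eq:psi}
\Psi^i\Gamma=[J^i(\Gamma')^{-1}]_>-[\cP^{i\dagger}X\Gamma]_>.
\end{equation}
The first equation, multiplied by $\Gamma$, then becomes
\[
(I-\cZ)X\Gamma+\sum_i\cE^i[\cP^{i\dagger}X\Gamma]_>=J:=J^0\Gamma+\sum_i\cE^i[J^i(\Gamma')^{-1}]_>.
\]
Column $s$ of the left-hand side is $\cL_{s+1}$ applied to column $s$ of $X\Gamma$, which vanishes before time $s+1$. (If $T<\infty$, the last column is zero on both sides.) By Assumption~\ref{as:2} and Lemma~\ref{lem:decay}(i), there is exactly one solution with bounded columns, and
\[
|(X\Gamma)_{ts}|\le c\sum_r\rho^{|t-r|}|J_{rs}|.
\]
Hence $\|X\Gamma\|_\W\le c\|J\|_\W$. Together with \eqref{eq:psi}, this proves bounded invertibility.

In particular, the equations have a unique solution $(\Phi_0,\Psi_0^i,\Theta_0^i)$ at $\eps=0$. Put $y=\Phi_0z$ and $v^i=\Psi_0^iz$. By \eqref{eq:s2}, the centered Gaussian vector $(v^i+\cP^{i\dagger}y)_t$ is independent of $Y_{t-1}$, which is \eqref{eq:br}. By \eqref{eq:s1} and Lemma~\ref{lem:sol}, $(y,v^i)$ is the SEBEU.

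\textit{Step 4: conclusion.} By the implicit function theorem in Banach spaces, \eqref{eq:s1}, \eqref{eq:s2} and \eqref{eq:s3} have, for small $\eps$, a solution within $c\eps$ of $(\Phi_0,\Psi_0^i,\Theta_0^i)$. Given this solution, \eqref{eq:m1} and \eqref{eq:m2} form a linear system for the bounded sequences $a,b^i$, with a forcing term bounded by $c\eps\mu$. Its operator is within $c\eps$ of
\[
(a,(b^i)_i)\mapsto\Big((I-\cZ)a-\sum_i\cE^ib^i,\ (b^i+\cP^{i\dagger}a)_i\Big),
\]
which is invertible because $\cL_0$ is. So there is a solution bounded by $c\eps\mu$. By Step 2, \eqref{eq:ansatz} is a Nash equilibrium.

The two estimates follow from \eqref{eq:path}, since $\|z_t^\eps-z_t\|_2\le c\eps$ and $\|\eps\tilde\omega_t^k\|_2\le c\sqrt\eps$. The bound \eqref{eq:mom} follows because the variables are Gaussian.
\end{proof}

\subsection{Case of large populations}\label{ss:clt}

Subdivision is a rescaling of a familiar model. Let $\cM_n$ be the game with $n$ players of each type $i\in[1,N]$ that satisfies (i) and (ii) of Definition~\ref{def:sub}, and in which the players' shocks $\omega^{(i,j)}$ are \textit{independent copies} of $\omega^i$. We scale the disturbances of the environment to
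\[
E[\omega^0]+\tilde\omega^0/\sqrt n\qquad\text{and}\qquad E[\xi]+\tilde\xi/\sqrt n,
\]
so that they have the same order as the fluctuations of the population averages. The public signal then reveals a nontrivial part of these fluctuations.

The sequence $\hat y$ is the mean-field equilibrium of this model: if all players respond optimally to the deterministic sequence $\hat y$, the environment variables have mean $\hat y$. Let $\cG^\circ$ be the $N$-player game obtained from $\cG$ by centering $\omega^0$ and $\xi$, and by replacing each $\omega_t^i$, $i\ge1$, with a centered Gaussian vector of the same covariance. Let $y^\circ$ be the environment variables at the SEBEU of $\cG^\circ$.

\begin{cor}\label{cor:clt}
Let Assumptions~\ref{as:1} and \ref{as:2} hold, and let the $\xi_t$ be Gaussian with $\cov[\xi_t]\succeq\sigma^2I$ for some $\sigma>0$.
\begin{itemize}
\item[(i)] Consider any sequence of Nash equilibria of $\cM_n$ for which $y_t^n$ and $u_t^k-F_t^ix_t^k$ are bounded in $L^p$, uniformly in $n,k,t$, for some $p>2$. Then $\sqrt n\,(y^n-\hat y)$ converges to $y^\circ$ in finite-dimensional distributions.
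\item[(ii)] If all shocks are Gaussian, such equilibria exist for all large $n$. They can be chosen affine and coupled with $y^\circ$ so that
\[
\sup_t\big\|\sqrt n\,(y_t^n-\hat y_t)-y_t^\circ\big\|_2\le c/\sqrt n.
\]
\end{itemize}
\end{cor}

\begin{proof}
Multiply all variables of $\cM_n$ by $\sqrt n$. The coefficients are unchanged and the costs are multiplied by $n$, so Nash equilibria are preserved. The result is an $n$-fold subdivision of a game whose means are $\sqrt n$ times those of $\cG$, and in which DM$^i$ has the centered shocks $n^{-1/2}\sum_j\tilde\omega_t^{(i,j)}$. Its reduced environment variables are $\sqrt n\,(y^n-\hat y)$, and the moment bound in (i) becomes \eqref{eq:mom}.

By the classical central limit theorem, these centered shocks converge in distribution to those of $\cG^\circ$. Their second moments agree, so they converge in the quadratic Wasserstein distance. We may therefore couple them with the shocks of $\cG^\circ$, independently over $(i,t)$ and independently of $(\omega^0,\xi)$, so that they converge in $L^2$. Part (i) follows from the extended statement in the proof of Theorem~\ref{thm:conv}.

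For Gaussian shocks the subdivision is even, and the centered shocks already have the law of those of $\cG^\circ$. Part (ii) is then Theorem~\ref{thm:exist} with $\sqrt n\,\mu$ in place of $\mu$.
\end{proof}

\section{An Example}\label{se:ex}

Let $N=1$ and $\beta=1$, let all variables be scalar, and take
\[
x_{t+1}=x_t+u_t+w_t,\qquad y_t=u_t+\xi_t,
\]
with stage cost $x_t^2+u_t^2+2y_tu_t$ and terminal cost $x_T^2$. The variables $x_0,w_t,\xi_t$ are independent and standard Gaussian. This is a market of the kind described after Assumption~\ref{as:2}, so all our hypotheses hold for $T<\infty$.

First let $T=1$. The SEBEU is $u_0=-x_0/2$, with $y_0^*=-x_0/2+\xi_0$. With $n$ players of weight $1/n$, each cost is strictly convex in the player's own decision, and the Nash conditions are
\[
\Big(2+\frac1n\Big)u_0^k+x_0^k+E[y_0|x_0^k]=0.
\]
If the $x_0^k$ are independent and centered, the unique solution is $u_0^k=-x_0^k/(2+2/n)$. If $x_0^k=x_0$ for all $k$, it is $u_0^k=-x_0/(3+1/n)$. The three ways of enlarging the population thus have three different limits:
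\[
\lim_{n\to\infty}y_0^n=
\begin{cases}
\xi_0&\text{for independent copies,}\\
-x_0/3+\xi_0&\text{for clones,}\\
-x_0/2+\xi_0&\text{for subdivisions.}
\end{cases}
\]
Clones satisfy every part of Definition~\ref{def:sub} except independence, so independence cannot be dropped from Theorem~\ref{thm:conv}. For subdivisions, $y_0^n-y_0^*=x_0/(2n+2)$, so the rate $1/n$ in Theorem~\ref{thm:exist} cannot be improved.

Now let $T=2$. Then $F_0=-3/5$, $F_1=-1/2$ and $\hat y=0$. At the SEBEU,
\[
y_0^*=-\tfrac35x_0+\xi_0,\qquad x_1=\tfrac25x_0+w_0,\qquad u_1=-\tfrac12\big(x_1+E[y_1^*|y_0^*]\big).
\]
Hence $E[y_1^*|y_0^*]=-\frac13E[x_1|y_0^*]$, and $E[y_0^*y_1^*]=2/25$. By Corollary~\ref{cor:clt}, along every sequence of $L^p$-bounded Nash equilibria of $\cM_n$, $p>2$, the pair $\sqrt n\,(y_0^n,y_1^n)$ has a Gaussian limit whose components have covariance $2/25$. Under the mean-field strategies $u_t^k=F_tx_t^k$, this covariance is $3/25$ for every $n$. The fluctuations of rational play in the large population are thus described by the SEBEU of the one-player game, and the mean-field strategies misstate them.

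\section{Conclusion}

Subdividing the players leaves the SEBEU of a linear-quadratic game unchanged. Under independence, solvability and stability assumptions, and with nondegenerate Gaussian observation noise, we showed that it drives all Nash equilibria satisfying \eqref{eq:mom} to that SEBEU. For Gaussian shocks shared evenly, we constructed such equilibria on finite and infinite horizons. After rescaling, the SEBEU of a game with one player per type describes the fluctuations of Nash play around the mean-field limit when the public noise has order $n^{-1/2}$. We have not settled the existence of exact equilibria for non-Gaussian shocks, nor whether Theorem~\ref{thm:conv} holds without observation noise.

\begin{thebibliography}{99}

\bibitem{AS} N.~I. Al-Najjar and R.~Smorodinsky. Pivotal players and the characterization of influence. \textit{J. Econom. Theory}, 92:318--342, 2000.

\bibitem{AAM} J.~Arabneydi, A.~G. Aghdam, and R.~P. Malham\'e. Explicit sequential equilibria in LQ deep structured games and weighted mean-field games. arXiv:1912.03931.

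\bibitem{AY} G.~Arslan and S.~Y\"uksel. Subjective equilibria under beliefs of exogenous uncertainty for dynamic games. arXiv:2005.01640.

\bibitem{AYlq} G.~Arslan and S.~Y\"uksel. Subjective equilibria under beliefs of exogenous uncertainty: Linear quadratic case. arXiv preprint, April 2024.

\bibitem{Bab} S.~Babichenko. Forecasting and manipulating the forecasts of others. arXiv:2603.12140.

\bibitem{Basar} T.~Ba\c{s}ar. Decentralized multicriteria optimization of linear stochastic systems. \textit{IEEE Trans. Automat. Control}, 23:233--243, 1978.

\bibitem{BGS} L.~Broze, C.~Gouri\'eroux, and A.~Szafarz. Solutions of linear rational expectations models. \textit{Econometric Theory}, 1:341--368, 1985.

\bibitem{CP} A.~Cecchin and G.~Pelino. Convergence, fluctuations and large deviations for finite state mean field games via the master equation. arXiv:1707.01819.

\bibitem{CT} J.-M. Combes and L.~Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. \textit{Comm. Math. Phys.}, 34:251--270, 1973.

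\bibitem{DLR} F.~Delarue, D.~Lacker, and K.~Ramanan. From the master equation to mean field game limit theory: A central limit theorem. \textit{Electron. J. Probab.}, 24, 2019. arXiv:1804.08542.

\bibitem{FC} D.~Firoozi and P.~E. Caines. $\epsilon$-Nash equilibria for major minor LQG mean field games with partial observations of all agents. arXiv:1810.04369.

\bibitem{FLP} D.~Fudenberg, D.~Levine, and W.~Pesendorfer. When are nonanonymous players negligible? \textit{J. Econom. Theory}, 79:46--71, 1998.

\bibitem{Green} E.~J. Green. Noncooperative price taking in large dynamic markets. \textit{J. Econom. Theory}, 22:155--182, 1980.

\bibitem{Gupta} A.~Gupta, A.~Nayyar, C.~Langbort, and T.~Ba\c{s}ar. Common information based Markov perfect equilibria for linear-Gaussian games with asymmetric information. arXiv:1401.4786.

\bibitem{HA} N.~Heydaribeni and A.~Anastasopoulos. Linear equilibria for dynamic LQG games with asymmetric information and dependent types. arXiv:1909.04834.

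\bibitem{HMC} M.~Huang, R.~P. Malham\'e, and P.~E. Caines. Large population stochastic dynamic games: Closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle. \textit{Commun. Inf. Syst.}, 6:221--251, 2006.

\bibitem{Jaffard} S.~Jaffard. Propri\'et\'es des matrices ``bien localis\'ees'' pr\`es de leur diagonale et quelques applications. \textit{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 7:461--476, 1990.

\bibitem{Kyle} A.~S. Kyle. Informed speculation with imperfect competition. \textit{Rev. Econom. Stud.}, 56:317--355, 1989.

\bibitem{LLF} D.~Lacker and L.~Le~Flem. Closed-loop convergence for mean field games with common noise. arXiv:2107.03273.

\bibitem{LL} J.-M. Lasry and P.-L. Lions. Mean field games. \textit{Jpn. J. Math.}, 2:229--260, 2007.

\bibitem{SC} N.~\c{S}en and P.~E. Caines. Mean field game theory for agents with individual-state partial observations. arXiv:1708.07171.

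\bibitem{Townsend} R.~M. Townsend. Forecasting the forecasts of others. \textit{J. Polit. Econ.}, 91:546--588, 1983.

\bibitem{VA} D.~Vasal and A.~Anastasopoulos. Signaling equilibria for dynamic LQG games with asymmetric information. arXiv:1606.04960.

\bibitem{Vives} X.~Vives. Private information, strategic behavior, and efficiency in Cournot markets. \textit{RAND J. Econ.}, 33:361--376, 2002.

\bibitem{Wit} H.~S. Witsenhausen. Equivalent stochastic control problems. \textit{Math. Control Signals Systems}, 1:3--11, 1988.

\end{thebibliography}

\appendix
\section{}

\subsection{The reduced form}\label{ap:red}

We start from the original variables and omit the index of the fragment. With $\check v_t:=S_t^{1/2}(u_t-F_tx_t)$,
\[
x_{t+1}=(A_t+B_tF_t)x_t+B_tS_t^{-1/2}\check v_t+C_ty_t+w_t.
\]
By Assumption~\ref{as:1}, $x$ and $u$ are obtained from $(\omega,\check v,y)$ through decaying lower triangular matrices, and those acting on $y$ have zero diagonal. Averaging over fragments and inserting the result into \eqref{eq:x0}--\eqref{eq:y} gives
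\[
y=\cZ y+\frac1n\sum_k\cE^i\check v^k+z+l_0,
\]
where the deterministic sequence $l_0$ collects the means.

For the cost, the Riccati equation gives the identity
\[
|x|_{Q_t}^2+|u|_{R_t}^2+\beta|A_tx+B_tu|_{M_{t+1}}^2=|x|_{M_t}^2+|u-F_tx|_{S_t}^2.
\]
We sum it along the path with weights $\beta^t$. If $T=\infty$, the boundary term vanishes by admissibility. The vector $\tilde w_t$ is independent of $(x_t,u_t,y_t)$, both in the true system and under the subjective belief. With $\hat w_t:=E[w_t]$, the cost therefore equals a constant plus
\begin{multline*}
E\sum_t\beta^t\Big(|\check v_t|^2+2y_t'(K_tu_t+L_tx_t)\\
+2\beta(C_ty_t+\hat w_t)'M_{t+1}(A_tx_t+B_tu_t)+\beta|C_ty_t+\hat w_t|_{M_{t+1}}^2\Big).
\end{multline*}
Substituting for $x$ and $u$, and again dropping constants, we obtain
\[
E\big[\langle\check v,\check v\rangle+2\langle y,\cP^i\check v+\cB^i\tilde\omega\rangle+\langle y,\cQ^iy\rangle+2\langle\check v,l_1^i\rangle+2\langle y,l_2^i\rangle\big]
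\]
with decaying lower triangular $\cP^i,\cB^i,\cQ^i$. The sequences $l_0,l_1^i,l_2^i$ are linear in the means and bounded by $c\mu$. If $T=\infty$, the blocks of $\cZ,\cE^i,\cP^i$ depend only on $t-s$.

Finally, using Assumption~\ref{as:2}, put
\begin{gather*}
\hat y:=\cL_0^{-1}\Big(l_0-\sum_i\cE^il_1^i\Big),\qquad\hat v^i:=-\cP^{i\dagger}\hat y-l_1^i,\\
\hat q^i:=\cP^i\hat v^i+\tfrac12(\cQ^i+\cQ^{i\dagger})\hat y+l_2^i.
\end{gather*}
Subtracting $\hat y$ from $y$ and $\hat v^i$ from $\check v^k$ yields \eqref{eq:red1}--\eqref{eq:red2}.

\subsection{Decay of inverses}

The following facts are standard; see \cite{Jaffard}. We include the short conjugation argument, which goes back to \cite{CT}.

\begin{lem}\label{lem:decay}
\textup{(i)} Let $X$ be a block matrix indexed by an interval, with $|X_{ts}|\le c_1\rho_1^{|t-s|}$ and $\rho_1<1$. Suppose that $X$ is invertible on $\ell^2$ or on $\ell^\infty$, with $\|X^{-1}\|\le c_1$. Then $X^{-1}$ is given by a decaying matrix, with constants depending only on $c_1$ and $\rho_1$.

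\textup{(ii)} If $\Omega$ is symmetric and decaying, and $\Omega\succeq\sigma^2I$ with $\sigma>0$, then $\Omega=\Gamma\Gamma'$ with $\Gamma$ and $\Gamma^{-1}$ lower triangular and decaying.
\end{lem}

\begin{proof}
(i) Fix $s$ and let $D:=\mathrm{diag}(e^{\tau|t-s|})_t$. For small $\tau>0$, depending only on $c_1$ and $\rho_1$,
\[
\|DXD^{-1}-X\|\le c_1\sum_{d\in\mathbb{Z}}\rho_1^{|d|}(e^{\tau|d|}-1)\le\frac1{2c_1}.
\]
Thus $DXD^{-1}$ has an inverse of norm at most $2c_1$. If $f$ is supported at $s$, then $h:=D^{-1}(DXD^{-1})^{-1}f$ solves $Xh=f$, and $|h_t|\le2c_1e^{-\tau|t-s|}|f_s|$. These solutions are the columns of a decaying right inverse of $X$, which must be $X^{-1}$.

(ii) Let $\Gamma$ be the block Cholesky factor, and let $\Omega_{[t]}$ be the restriction of $\Omega$ to $[0,t]$. The last block row of $\Omega_{[t]}^{-1}$ satisfies
\[
(\Gamma^{-1})_{ts}=\Gamma_{tt}'\,(\Omega_{[t]}^{-1})_{ts},\qquad s\le t.
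\]
Here $\Gamma_{tt}\Gamma_{tt}'\preceq\Omega_{tt}$ is bounded, and part (i) applies to $\Omega_{[t]}$ uniformly in $t$. So $\Gamma^{-1}$ is decaying, and so is $\Gamma=\Omega(\Gamma^{-1})'$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sol}}\label{ap:sol}

For $r\in[-1,T)$, consider
\[
\mathcal K_r:=I-\cZ+\sum_i\cE^i\Pi_{r+1}\cP^{i\dagger}
\]
on bounded sequences that vanish before time $r$. We have $\mathcal K_{-1}=\cL_0$. For $r\ge0$, $\mathcal K_r$ is block lower triangular for the splitting $\{r\}\cup[r+1,T)$, with diagonal blocks $I$ and $\cL_{r+1}$ (the latter is absent if $r=T-1$). The inverses $\kappa^r:=\mathcal K_r^{-1}$ therefore exist and are uniformly bounded. By Lemma~\ref{lem:decay}(i), they decay uniformly. We extend them by zero to indices below $r$.

If $y$ solves \eqref{eq:eq}, then $y_t-z_t$ is a function of $Y_{t-1}$. By induction, $y$ and $z$ generate the same filtration. Consequently, $\Delta_ry$ vanishes before time $r$, and $\Delta_r\pi(f)=\Pi_{r+1}\Delta_rf$. Applying $\Delta_r$ to \eqref{eq:eq} gives $\mathcal K_r\Delta_ry=\Delta_rz$. Since $y_t=\sum_{r\le t}\Delta_ry_t$, this proves \eqref{eq:sol} and uniqueness.

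Conversely, define $y$ by \eqref{eq:sol}. The $\Delta_r$ are mutually orthogonal projections in $L^2$, so
\[
\|y_t\|_2^2=\sum_r\Big\|\sum_s\kappa_{ts}^r\Delta_rz_s\Big\|_2^2\le c\sum_s\rho^{|t-s|}\sum_r\|\Delta_rz_s\|_2^2\le c\sup_s\|z_s\|_2^2.
\]
The term $r=t$ of \eqref{eq:sol} is $\Delta_tz_t$. Hence $y_t-z_t$ is a function of $Z_{t-1}$, and the filtrations agree again. The two sides of \eqref{eq:eq} are adapted and have the same image under every $\Delta_r$, so they are equal. \qed

\subsection{Stability of forecasts}

Conditional expectations are not continuous in the conditioning variables in general. Here the observation noise makes them so.

\begin{lem}\label{lem:stab}
Let the $\xi_t$ be independent, centered, nondegenerate Gaussian vectors, and let each $\sigma$-field $\mathcal H_n$ be independent of $\xi$. Let $\eta_t$ be integrable and $\mathcal H_n$-measurable for all $n$. Let $\eta_t^n$ be measurable for $\mathcal H_n\vee\sigma(\xi_0,\dots,\xi_{t-1})$, with $\eta_t^n\to\eta_t$ in $L^1$ for each $t$. Put $z:=\eta+\xi$ and $z^n:=\eta^n+\xi$. Then $E[z_s^n|Z_r^n]\to E[z_s|Z_r]$ in $L^1$ for all $r$ and $s$.
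\end{lem}

\begin{proof}
The cases $s\le r$ and $r=-1$ are immediate. For $s>r\ge0$, the two conditional expectations are $E[\eta_s^n|Z_r^n]$ and $E[\eta_s|Z_r]$. Conditional expectations are contractions in $L^1$. It therefore suffices to show that $E[X|Z_r^n]\to E[X|Z_r]$ in $L^1$ for every bounded scalar function $X$ of $\eta_s$.

We first compare the laws of $(X,Z_r^n)$ and $(X,Z_r)$ through the intermediate vectors
\[
(X,z_0^n,\dots,z_{l-1}^n,z_l,\dots,z_r),\qquad l\in[0,r+1].
\]
The vectors with indices $l$ and $l+1$ differ only in the entry for time $l$. Given $\mathcal H_n$ and all $\xi_t$ with $t\ne l$, the other entries are fixed, while this entry is Gaussian with covariance $\cov[\xi_l]$ and mean $\eta_l$ or $\eta_l^n$. The total variation distance between the laws of $(X,Z_r^n)$ and $(X,Z_r)$ is thus at most a constant times $\sum_{l\le r}E|\eta_l^n-\eta_l|$, which tends to zero.

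Let $\phi$ be the density of $(\xi_0,\dots,\xi_r)$, and let $\eta_{[r]}:=(\eta_0,\dots,\eta_r)$. Then $E[X|Z_r]=h(Z_r)$, where
\[
h(x):=\frac{E[X\phi(x-\eta_{[r]})]}{E[\phi(x-\eta_{[r]})]}
\]
is bounded and continuous. For measurable $\psi$ with $|\psi|\le1$, we have $E[\psi(Z_r)(X-h(Z_r))]=0$. By the total variation estimate, $E[\psi(Z_r^n)(X-h(Z_r^n))]\to0$ uniformly in $\psi$. This says that $\|E[X|Z_r^n]-h(Z_r^n)\|_1\to0$. Finally, $Z_r^n\to Z_r$ in probability, so $h(Z_r^n)\to h(Z_r)$ in $L^1$.
\end{proof}

\end{document}
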